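# Distribution-Free Inference for Nonparametric Additive Quantile Models: The Optimal Length Exponent and the Limit of the Oracle Property

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies confidence intervals for one component of an additive quantile regression whose coverage holds at every sample size, with no condition on the covariate or error distribution beyond the quantile restriction. The number of covariates is fixed, the components lie in known Hölder balls, and the component of interest has smoothness at least two. Length is evaluated at regular distributions, which have bounded and sufficiently smooth densities. We obtain three results. (i) If every nuisance component has smoothness above one, a profile empirical likelihood interval is valid in finite samples and, at interior points, asymptotically no longer than the oracle Wald interval. (ii) For arbitrary nuisance smoothness, we determine the optimal length up to a factor $n^{o(1)}$. Its exponent has six regimes and depends on the nuisance components only through the two roughest. (iii) We give a necessary and sufficient condition for this exponent to equal the oracle exponent.

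## 1 Introduction

The main theoretical attraction of additive models is the oracle property: one component can be studied as if the others were known. For additive quantile regression with twice differentiable components, Horowitz and Lee (2005) proved this for estimation, and Otsu (2011) proved a Wilks theorem for a plug-in empirical likelihood. An oracle, however, enjoys more than a limit theorem. Its residual signs are independent Bernoulli variables, so it can make finite-sample statements without assuming that the errors even have a density. This paper asks when that advantage survives ignorance of the other components, and what it costs when it does not.

We require coverage under every distribution satisfying the model, and measure length at regular distributions. The components lie in known Hölder balls. Let $\beta_1\ge2$ be the smoothness of the component of interest, and let $\beta_2\le\dots\le\beta_d$ be those of the others, with $d$ fixed. We show that the optimal length is $n^{-\gamma+o(1)}$ for an explicit $\gamma=\gamma(\beta_1,\beta_2,\beta_3)$. It equals the oracle exponent $\beta_1/(2\beta_1+1)$ if and only if

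$$\beta_2\ge1\qquad\text{or}\qquad \frac1{\beta_2}+\frac{I\{\beta_3<\beta_1\}}{\beta_3}\le1+\frac{2+1/\beta_1}{2+1/\beta_2},\tag{1}$$

where $\beta_3=\infty$ if $d=2$. Thus the second roughest nuisance component enters the criterion only if it is rougher than the target, and the remaining ones do not enter at all.

The oracle property has a large literature, starting from the rates of Stone (1985). Horowitz, Klemelä and Mammen (2006) treated optimal constants, and Lee, Mammen and Park (2010) treated quantile backfitting. For mean regression, Wahl (2014) obtained the oracle $L^2$ risk when the nuisance smoothness exceeds $\beta_1/(2\beta_1+1)$. Recent work covers sparse models (Gregory, Mammen and Wahl, 2021), asymptotic equivalence (Jirak, Meister and Rohde, 2026) and simultaneous bands (Kim and Choi, 2026). All of these guarantees need regularity of the design and the errors.

Finite-sample inference from signs was developed by Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009) for parametric models, and by Dümbgen and Johns (2004) for a single monotone curve. Our criterion, coverage over a large class and length over a smaller one, follows Low (1997) and Cai and Low (2004). We know of no earlier determination of the optimal length in an additive quantile model.

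Several ideas in the proofs are borrowed. Profiling over a preliminary confidence set is due to Berger and Boos (1994), and our weights adapt marginal integration (Linton and Nielsen, 1995). Testing a condition instead of assuming it appears in Liu, Mukherjee and Robins (2020) and Rubinfeld and Vasilyan (2023). Our tests are of the chi-square and coincidence type (Ingster and Suslina, 2003; Paninski, 2008); Lee and Barber (2021) used coincidences for distribution-free regression. The lower bound combines the second moment method with local nondeterminism (Berman, 1973).

Section 2 treats smooth nuisance components by empirical likelihood. Section 3 constructs intervals for arbitrary smoothness. Section 4 gives the matching lower bound, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2 Smooth Nuisance Components

We observe an i.i.d. sample $\{Y_i,X_i\}_{i=1}^n$ from

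$$Y=m(X)+U,\qquad m(x)=\mu+\sum_{j=1}^dm_j(x^j),\qquad \Pr\{U\le0\mid X\}=\tau\ \text{ a.s.},\tag{2}$$

where $X\in[0,1]^d$ and $\int m_j=0$. The function $m$ belongs to the Hölder class $\mathcal M$ of Assumption 1 in Appendix A.1. The target is $m_1(x_0)$.

Fix $\alpha\in(0,1/2)$. A possibly randomized interval is *valid* if it contains $m_1(x_0)$ with probability at least $1-\alpha$ for every $n$, every $m\in\mathcal M$ and every distribution satisfying (2). Length is evaluated over the regular class $\mathcal R$ of Assumption 2. This contains the class $\mathcal G$ in which $X$ is uniform and $U\sim N(-z_\tau,1)$ is independent of $X$, where $\Phi(z_\tau)=\tau$.

Write $\rho_j=1/\beta_j$, with $\rho_3=0$ if $d=2$, and put

$$\rho=\max(1,\rho_2),\quad \delta=n^{-1/(2+\rho)},\quad \eta=n^{-1/(3+\rho)},\quad \Lambda=e^{(\log n)^{2/3}},\quad \psi_i(\varphi)=\tau-I\{Y_i\le\varphi(X_i)\}.$$

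Split the sample into parts $I_1,I_2,I_3$ of size $\lfloor n/(6\log n)\rfloor$ and a remainder $I_4$. If $n$ is too small for this, report $[-L,L]$, where $L$ is the radius of the Hölder balls.

We begin with a preliminary confidence set. Divide $[0,1]$ into $\kappa=\lceil\delta^{-\rho}\rceil$ equal intervals. A *box* is a set $A=A_1\times\dots\times A_d$, where $A_j$ is a union of $k_j$ of these intervals. Its complexity is $k(A)=1+\sum_j\min(k_j,\kappa-k_j)$. Let $N_A=\#\{i\in I_1:X_i\in A\}$ and

$$\mathcal C=\Big\{m\in\mathcal M:\Big(\sum_{i\in I_1,\,X_i\in A}\psi_i(m)\Big)^2\le N_A\,k(A)\log\frac{2^{d+2}d\kappa n}{\alpha}\ \text{ for all boxes }A\Big\}.$$

Choose any $\hat m\in\mathcal C$. If $\mathcal C$ is empty, all intervals below are empty.

At a regular distribution, let $q(x)=f_X(x)f_U(0\mid x)$. Let $\Pi$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree below $d$ on $\lceil\eta^{-1/d}\rceil^d$ equal cubes. We estimate $q$ by

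$$\hat q(x)=\max\Big\{\frac1{\log n},\ \frac1{2\eta|I_2|}\sum_{i\in I_2}\Pi(x,X_i)I\{|Y_i-\hat m(X_i)|\le\eta\}\Big\}.$$

For a kernel $K$ and a bandwidth $h$, put $K_h(t)=h^{-1}K((t-x_0)/h)$. With $\tilde x=(x^2,\dots,x^d)$ and $\hat q_1(t)=\int\hat q(t,\tilde x)d\tilde x$, define

$$\omega(x)=\frac{K_h(x^1)}{\hat q_1(x^1)}-\frac1{\hat q(x)}\int K_h(t)\frac{\hat q(t,\tilde x)}{\hat q_1(t)}dt,\qquad \ell(m)=2\sup_\lambda\sum_{i\in I_4}\log\{1+\lambda\omega(X_i)\psi_i(m)\}.$$

Let $c_n$ be the $(1-\alpha+\alpha/n)$-quantile of this statistic when the weights are held fixed and the indicators in $\psi_i$ are replaced by independent Bernoulli($\tau$) variables. Let $ELCI_\alpha$ be the convex hull of $\{m_1(x_0):m\in\mathcal C,\ \ell(m)\le c_n\}$.

**Theorem 2.1.** *Under Assumption 1, $ELCI_\alpha$ is valid. If also $\beta_2>1$ and Assumption 3 holds, then, uniformly over $\mathcal R$, its length is at most $\{2z_{1-\alpha/2}+o_p(1)\}s_n$, where*

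$$s_n^2=\frac{\tau(1-\tau)}nE\Big[\frac{K_h(X^1)^2}{q_1(X^1)^2}\Big],\qquad q_1(t)=\int q(t,\tilde x)d\tilde x.$$

**Remark 2.1** (Oracle length). The quantity $s_n$ is the asymptotic standard error of the local quantile estimator with equivalent kernel $K$ that knows $\mu,m_2,\dots,m_d$. With smooth nuisance components, finite-sample validity therefore has no first-order cost.

## 3 Nuisance Components of Arbitrary Smoothness

When $\beta_2<1$, the entropy sum behind Theorem 2.1 diverges and we need a different method. Put $c_\rho=2+1/(2+\rho)$, $\vartheta=2\rho_1/(3+\rho)$ and

$$\gamma_1=\frac1{2+\rho_1},\qquad \gamma_2=\frac{c_\rho}{3+\rho+2\rho_1},\qquad \gamma_3=\frac{c_\rho}{3+\rho+\rho_3+2\rho_1},$$

$$\gamma_4=\frac2{3+\rho+\rho_3+2\rho_1-\rho_3/\rho},\qquad \gamma_5=\frac1{2+\rho_3},\qquad \gamma_6=\frac{c_\rho}{3+\rho+\rho_3+\vartheta}.$$

The optimal exponent will be

$$\gamma=\min\big\{\gamma_1,\ \gamma_2,\ \max\{\gamma_3,\gamma_4,\min(\gamma_5,\gamma_6)\}\big\}.\tag{3}$$

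The method first tests whether the distribution is evenly spread near a candidate quantile surface. If it is, the fine structure of $m_2$ affects a sign average only through its integral.

**Step 1 (Scales and pilot).** From now on $b=n^{-\gamma}$ and $h=b^{\rho_1}$. There are two cases.

- *Case A:* $\gamma\le\max(\gamma_3,\gamma_4)$. Put $\mathcal I=\{1\}$ and $h_*=h$.
- *Case B:* otherwise, so that $d\ge3$ and $\gamma\le\min(\gamma_5,\gamma_6)$. Put $\mathcal I=\{1,3,\dots,d\}$ and $h_*=\min(h,b^{\rho_3})$.

Divide $[0,1]$ into $\lceil1/h_*\rceil$ equal *cells*, and each cell into $D=\max_j\lceil\beta_j\rceil$ equal *subcells*. A *window* is a set $\{x:x^1\in J\}$, where $J$ is one of $D\lceil1/h\rceil$ equal intervals partitioning $[0,1]$. Write $|B|$ for volume and $\langle\cdot\rangle_B$ for the Lebesgue average over $B$.

Let $\tilde m\in\mathcal C$ minimize, to within $b$, the maximum of

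$$\Big|\langle m-\hat m\rangle_B-\frac1{|I_3||B|}\sum_{i\in I_3,\,X_i\in B}\frac{\psi_i(\hat m)}{\hat q(X_i)}\Big|$$

over the sets $B=\{x:x^j\in J\}$ with $j\in\mathcal I$ and $J$ a subcell.

**Step 2 (Certificates).** Take a Poisson($n/4$) number of observations from $I_4$. If there are too few, reject nothing in Step 3. Keep each observation with probability $1/(\hat q(X_i)\log n)$, and assign it to one of two samples by a fair coin. Apart from the exception just stated, this gives two independent Poisson processes of intensity $\bar n\nu$. Here $\bar n=n/(8\log n)$, $d\nu=dP/\hat q$, and $P$ is the law of $(Y,X)$. Using the first sample, put

$$S(B,\varphi)=\bar n^{-1}\sum_{X_i\in B}\psi_i(\varphi).$$

A *probe* is a pair $(B,\varphi)$, where $\varphi$ is a function and $B$ is a set of volume $v$ that places no restriction on $x^2$. It carries parameters $(\lambda,w,k)$, which will always satisfy

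$$b\le\lambda\le w\le\delta,\qquad1\le k\lesssim w^{-\rho},\qquad(nv)^2\lambda^{3+\rho}\gtrsim kw.\tag{4}$$

Let $\lambda_l=2^l\lambda$ for $l=0,\dots,\bar l$, where $\bar l$ is the first index with $\lambda_{\bar l}\ge\Lambda w$. Let $H_l$ be the smallest power of two that is at least $\lambda_l^{-\rho}$. The *bins* at level $l$ are the sets

$$\{X\in B,\ X^2\in J,\ i\lambda_l<Y-\varphi(X)\le(i+1)\lambda_l\},\qquad-2^{\bar l-l}\le i<2^{\bar l-l},$$

where $J$ is a dyadic interval of length $1/H_l$. Let $Z_A,Z'_A$ be the counts of the two samples in bin $A$, and put

$$\bar z_l=\frac{\bar nv\lambda_l}{H_l},\qquad\Theta_l=\Lambda^{\rho+5}\frac{(nv\lambda)^2}{H_l},\qquad T_l=\sum_A\operatorname{clip}(Z_A-\bar z_l)\,(Z'_A-\bar z_l),$$

where clip truncates at $\pm\Lambda\sqrt{\Theta_l/k}$. The probe is *certified* if $T_l\le\Lambda^5\Theta_l$ for all $l$ and the first sample has at most $\Lambda^3nv$ points with $X\in B$.

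**Step 3 (Tests).** To each $m\in\mathcal C$ with $\|m-\tilde m\|_\infty\le\Lambda\delta/4$ we assign a set $B$, a surface $\varphi$, a function $g(x^2)$ and a tolerance $t$. Other members of $\mathcal C$ are never rejected. Put

$$e_j=\mu-\tilde\mu+m_j-\tilde m_j,\qquad t_r=\Lambda^{\rho+8}b(\log n)^r,\qquad R=\lceil2(\log n)^{1/3}\rceil.$$

Let $W$ be a window maximizing $|\langle m-\tilde m\rangle_W|$. A *rounded polynomial* for a function of $x^j$ on an interval is its Taylor polynomial of degree $\lceil\beta_j\rceil-1$ at the left endpoint, with coefficients rounded to multiples of $1/n$.

*Case A.* Put $k=b^{-\rho_3}$ and $w=\min(\delta,k^{-1/\rho})$. For $j\ge3$, let $\varphi_j$ be the point nearest to $m_j$ in a minimal sup-norm $b$-net contained in its Hölder ball. Let $\varphi_2=\tilde m_2$ if $w=\delta$; otherwise take $\varphi_2$ in the same way from a $w$-net. Let $\varphi$ be $\sum_{j\ge2}\varphi_j$ plus the rounded polynomial for $\mu+m_1$ on $W$. Take $B=W$, $g=m_2-\varphi_2$ and $t=t_0$. Use the probe $(B,\varphi)$ with parameters $(b,w,k)$.

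*Case B.* Put $w=\delta$, $g=m_2-\tilde m_2$ and $s=\max(b^\vartheta,b/\delta)$. Then

$$m=\tilde m+g-(d-2)(\mu-\tilde\mu)+\sum_{j\ne2}e_j.$$

A cell of coordinate $j\ne2$ is *$r$-bad* if $|e_j|>t_r$ somewhere on it. Let $n_r$ count these cells over all $j\neq2$. Obtain $\varphi^{(r)}$ from the last display by dropping $g$, rounding the constant to a multiple of $1/n$, and replacing each $e_j$ by its rounded polynomials on $r$-bad cells and by zero elsewhere.

- *(B1) $n_R\ge s/h_*$.* Since $\Lambda^R\ge n^2$, some $r<R$ has $n_{r+1}\ge n_r/\Lambda$. In each $(r+1)$-bad cell, select a subcell on which $e_j$ has the largest absolute average. Group these subcells by coordinate and by the sign of that average. Let $B$ be the union of the slabs $\{x:x^j\in J\}$ over the largest group. Take $\varphi=\varphi^{(r)}$ and $t=dt_r$. Use the probe $(B,\varphi)$ with parameters $(b,\delta,\lceil|B|/h_*\rceil)$.
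- *(B2) $n_R<s/h_*$.* Take $B=W$ and $t=dt_R$. Define $\varphi$ as $\varphi^{(R)}$, but with a single rounded polynomial for $e_1$ on $W$. Obtain $\varphi^\circ$ from $\varphi$ by dropping the terms that replace $e_3,\dots,e_d$. Let $E$ be the union of the slabs over the $R$-bad cells with $j\ge3$ and over the first $\lceil s/h_*\rceil$ cells of coordinate 3, so that $|E|\asymp s$. Use three probes: $(W,\varphi^\circ)$ with parameters $(b,\delta,1)$, and both $(W\cap E,\varphi^\circ)$ and $(W\cap E,\varphi)$ with parameters $(b/s,\delta,\lceil s/h_*\rceil)$.

Reject $m$ if all its probes are certified and

$$\Big|S(B,\varphi)-|B|\int g\Big|>3t|B|.\tag{5}$$

Let $CI_\alpha$ be the convex hull of the values $m_1(x_0)$ over unrejected $m\in\mathcal C$. For $n$ below a constant depending only on $(\alpha,\tau,d,L,\beta_1,\dots,\beta_d)$, put $CI_\alpha=[-L,L]$.

**Theorem 3.1.** *Under Assumption 1, $CI_\alpha$ is valid, and*

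$$\inf_{P\in\mathcal R}\Pr\{\operatorname{length}(CI_\alpha)\le\Lambda^{\rho+9}n^{-\gamma}\}\to1.$$

*Both statements hold simultaneously for all $x_0\in[0,1]$.*

**Remark 3.1** (Intuition). Altering the error density in a layer of thickness $\lambda$ moves the quantile by about $\lambda$. On a set of volume $v$, this costs $nv\lambda$ in Kullback–Leibler divergence. If $m_2$ is known to within $w$, the layer must be sought among $M=w\lambda^{-1-\rho}$ bins. The search must be repeated for $e^k$ positions of the other components. The detection boundary $nv\lambda\asymp\sqrt{kM}$ is the last condition in (4). The roughest nuisance component determines $M$, and the next one determines $k$.

**Remark 3.2** (Scope). The construction establishes what is attainable; we do not give an efficient algorithm. It uses $\beta_1,\dots,\beta_d$ and $L$, but not the constant defining $\mathcal R$. Regularity of the densities is needed only for length.

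## 4 Lower Bound and the Oracle Property

No method improves on the exponent (3), even if length is evaluated only at uniform designs with Gaussian errors.

**Theorem 4.1.** *Under Assumption 1, for every $x_0\in[0,1]$, every $\varepsilon>0$ and every sequence of valid intervals $CI_n$,*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal G}\Pr\{\operatorname{length}(CI_n)\ge n^{-\gamma-\varepsilon}\}\ge1-2\alpha.$$

*The same holds if the worst-case coverage over (2) is only $1-\alpha-o(1)$.*

**Corollary 4.1.** *Under Assumption 1, valid intervals of length $n^{-\beta_1/(2\beta_1+1)+o(1)}$ uniformly over $\mathcal R$ exist if and only if (1) holds.*

**Remark 4.1** (The six regimes). Every term in (3) is needed. The table takes $\beta_1=2$ and any fixed $d\ge3$.

| $(\beta_2,\beta_3)$ | $(1,1)$ | $(\frac12,2)$ | $(\frac23,1)$ | $(\frac12,\frac12)$ | $(\frac12,1)$ | $(\frac14,1)$ |
|---|---|---|---|---|---|---|
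| $\gamma$ | $\gamma_1=\frac25$ | $\gamma_2=\frac38$ | $\gamma_3=\frac{32}{91}$ | $\gamma_4=\frac27$ | $\gamma_5=\frac13$ | $\gamma_6=\frac{91}{342}$ |

In the last regime concealment occurs twice. The roughest component hides sparse spikes in the second roughest, and these spikes in turn hide a shift of the target.

**Remark 4.2** (A discontinuous threshold). Let $\beta_1=2$. If $\beta_3\ge2$, condition (1) reads $\beta_2\ge(1+\sqrt{19})/9\approx0.595$. As soon as $\beta_3$ falls below two, the threshold jumps to $(3+\sqrt{65})/14\approx0.790$. It reaches one at $\beta_3=6/5$.

**Remark 4.3** (The source of the loss). Within $\mathcal G$ we have $m_1(x_0)=E[Y\mid X^1=x_0]-E[Y]$, so the oracle rate is attainable there for any nuisance smoothness. The loss in Theorem 4.1 is entirely the cost of remaining valid under other error distributions.

## 5 Conclusion

For additive quantile models with fixed dimension, known Hölder balls and a target of smoothness at least two, we have determined the optimal exponent for distribution-free confidence intervals and exactly when it is the oracle exponent. With nuisance smoothness above one, empirical likelihood also attains the oracle constant. Determining the $n^{o(1)}$ factor and finding efficient algorithms remain open.

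## A Mathematical Appendix

### A.1 Assumptions

1. (Model) The constants $d\ge2$, $\tau\in(0,1)$, $L>0$, $\beta_1\ge2$ and $0<\beta_2\le\dots\le\beta_d$ are fixed. The class $\mathcal M$ consists of the functions in (2) such that:

   (i) $|\mu|\le L$ and $\int m_j=0$;

   (ii) the derivatives of $m_j$ of orders $0,\dots,\lceil\beta_j\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $\beta_j-\lceil\beta_j\rceil+1$ and constant $L$.

2. (Regular class) For a fixed $C_0$, large enough that $\mathcal G\subset\mathcal R$, the class $\mathcal R$ consists of the distributions satisfying (2) with $m\in\mathcal M$ and:

   (i) $X$ has a density $f_X$ with values in $[1/C_0,C_0]$;

   (ii) $U$ has a conditional density with $f_U\le C_0$, $f_U(0\mid x)\ge1/C_0$ and $|f_U(u\mid x)-f_U(0\mid x)|\le C_0|u|$;

   (iii) all partial derivatives of $q$ up to order $d$ are bounded by $C_0$.

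3. (Kernel and bandwidth; Theorem 2.1 only) The point $x_0$ lies in $(0,1)$. The kernel $K$ is bounded, is supported on $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\beta_1\rceil-1$. Also $h\gtrsim n^{-1/3}$ and $nh^{2\beta_1+1}\to0$.

Constants in $\lesssim$, $C$ and $c$ depend only on the fixed quantities. Asymptotic arguments are for large $n$, and "w.p.a.1" means with probability approaching one, uniformly over $\mathcal R$. Probabilities are outer probabilities where necessary. In A.2 and A.3 the true function is $m^*$.

Every component is Hölder with exponent $\beta=1/\rho\le1$. A Hölder ball of order $\beta_j$ has sup-norm entropy $O(\lambda^{-\rho_j})$ at radius $\lambda$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). We use the Hoeffding and Bernstein inequalities (Boucheron, Lugosi and Massart, 2013, Chapter 2). By Hölder's inequality, Hoeffding's moment bound extends to sequences with a bounded range of dependence, with a different constant.

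### A.2 Proof of Theorem 2.1

Given the covariates and the first three subsamples, the indicators in $\psi_i(m^*)$, $i\in I_4$, are independent Bernoulli($\tau$). Hence $\Pr\{\ell(m^*)>c_n\}\le\alpha-\alpha/n$, and Lemma A.1 (i) gives validity.

Now let $\beta_2>1$, so that $\delta=n^{-1/3}$ and $\eta=n^{-1/4}$. Work on the events of Lemma A.1. Since $\int m_j=0$, direct integration gives

$$\int\omega\,\hat q\,(m-m^*)\,dx=\int K_h\,(m_1-m_1^*)\,dt.$$

Assumption 2 (ii) and $\int|\omega|\lesssim1$ then give, uniformly over $m\in\mathcal C$,

$$E[\omega(X_i)\psi_i(m)]=-(m_1-m_1^*)(x_0)+O(h^{\beta_1}+\Lambda^2\eta\delta).$$

The remainder is $o((nh)^{-1/2})=o(s_n)$.

Let $\rho'=\max(\rho_1,\rho_2)<1$. Apply Lemma A.2 to the two terms of $\omega$, rescaled to be bounded, with $v\asymp h$ and $v=1$ respectively. Take $\lambda_0=(nv)^{-1/(1+\rho')}$ and $y=\log n$. After division by $v$, the bound is of order $\lambda_0+\{(\Lambda\delta)^{1-\rho'}/(nv)\}^{1/2}=o(s_n)$. Therefore, uniformly over $\mathcal C$,

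$$\frac1n\sum_{I_4}\omega(X_i)\psi_i(m)=\frac1n\sum_{I_4}\omega(X_i)\psi_i(m^*)-(m_1-m_1^*)(x_0)+o_p(s_n).\tag{6}$$

The values $\psi_i(m)$ and $\psi_i(m^*)$ differ only if $|U_i|\le\Lambda\delta$. Thus $\sum\omega(X_i)^2\psi_i(m)^2=n^2s_n^2\{1+o_p(1)\}$ uniformly. Also $\max_i|\omega(X_i)|=o(ns_n)$.

At $\lambda=a/(ns_n)$, the concave objective defining $\ell(m)$ consequently equals $2aZ(m)-a^2+o_p(1)$, locally uniformly in $a$, where $Z(m)=\sum\omega(X_i)\psi_i(m)/(ns_n)$. The same expansion for Bernoulli signs, with Lindeberg's theorem, gives $c_n\to_pz_{1-\alpha/2}^2$. Taking $a=\pm z_{1-\alpha/2}$ shows that $\ell(m)\le c_n$ implies $|Z(m)|\le z_{1-\alpha/2}+o_p(1)$. Together with (6), this proves the theorem. ∎

**Lemma A.1.** *Under Assumption 1:*

*(i) $\Pr\{m^*\in\mathcal C\}\ge1-\alpha/n$ under every distribution satisfying (2);*

*(ii) $\sup_{m\in\mathcal C}\|m-m^*\|_\infty\le\Lambda^{3/4}\delta$ w.p.a.1;*

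*(iii) $\|\hat q-q\|_\infty\lesssim\eta\log n$ w.p.a.1.*

**Proof of (i).** At most $2^d(d\kappa)^{k-1}$ boxes have complexity $k$. Apply Hoeffding's inequality conditionally on the covariates and sum over boxes.

**Proof of (ii).** Put $a=\Lambda^{1/2}\delta$. The same union bound shows that, w.p.a.1, every box satisfies $N_A\ge c|I_1||A|-Ck(A)\log n$ and

$$\pm\sum_{i\in I_1,\,X_i\in A}(I\{U_i\le\pm a\}-\tau)\ge caN_A-C\{N_Ak(A)\log n\}^{1/2}.$$

Suppose $m\in\mathcal C$ and either $m-m^*\ge a$ on $A$ or $m-m^*\le-a$ on $A$. By monotonicity $N_A\lesssim k(A)a^{-2}\log n$. Since $n\delta^2\asymp\kappa$,

$$|A|\lesssim\frac{k(A)}\kappa\cdot\frac{\log^2n}\Lambda.\tag{7}$$

Approximate $m-m^*$ to within $C\delta$ by $v_0+\sum_jv_j(x^j)$, where $v_0$ is constant and each $v_j$ is a step function on the $\kappa$ intervals with median zero. The boxes $\prod_j\{v_j\ge0\}$ and $\prod_j\{v_j\le0\}$ have volume at least $2^{-d}$. So (7) forces $|v_0|\le2a$.

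For $t\ge a$, let $N(t)$ count the pairs of a coordinate $j$ and an interval on which $|v_j|>t$. Suppose $N((d+4)t)>0$. Some coordinate $j$ and sign, say positive, account for at least a fraction $1/(2d)$ of these pairs. Take $A_j=\{v_j>(d+4)t\}$ and $A_l=\{v_l\ge-t\}$ for $l\ne j$. On this box $m-m^*\ge a$, while $k(A)\le2N(t)$ and $|A|\gtrsim N((d+4)t)/\kappa$.

By (7), $N((d+4)t)\le\Lambda^{-1/2}N(t)$. After $O((\log n)^{1/3})$ iterations the count is zero. Hence $\|v_j\|_\infty\le\Lambda^{o(1)}a$.

**Proof of (iii).** By (ii), the conditional mean of $I\{|Y-\hat m(X)|\le\eta\}/(2\eta)$ given $X$ is $f_U(0\mid X)+O(\eta)$. The projection is bounded in sup norm and approximates $q$ to within $O(\eta)$. Bernstein's inequality on each cube bounds the stochastic error by $C(n\eta^2)^{-1/2}\log n\lesssim\eta\log n$, because $n\eta^4\ge1$. ∎

**Lemma A.2.** *Consider an i.i.d. sample of size $N$, or a Poisson sample with $N$ times the intensity, from a measure under which $X$ and $Y\mid X$ have bounded densities. Let $|\omega|\le1$ vanish outside a set of volume $v$. On this set, let a family of surfaces $\varphi$ lie within $\Lambda\delta$ of $m^*$ and have sup-norm entropy at most $\mathcal H(\lambda)$, a nonincreasing function. For $1/n\le\lambda_0\le\Lambda\delta$ and $y\ge1$, with probability at least $1-Ce^{-y}\log n$, all the centered sums $N^{-1}\sum\omega(X_i)\{\psi_i(\varphi)-\psi_i(m^*)\}$ are bounded by a constant times*

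$$v\lambda_0+\sum_{l\ge0:\ \lambda=2^l\lambda_0\le2\Lambda\delta}\Big[\Big\{\frac{v\lambda(\mathcal H(\lambda)+y)}N\Big\}^{1/2}+\frac{\mathcal H(\lambda)+y}N\Big].$$

**Proof.** Chain from $m^*$ through nets at the displayed radii. A link at radius $\lambda$ is bounded by one and vanishes outside a set of measure $O(v\lambda)$. Apply Bernstein's inequality and a union bound to the links. The remainder is dominated by the indicator that $\omega(X)\neq0$ and $Y$ is within $\lambda_0$ of the last net point. This indicator has mean $O(v\lambda_0)$ and is treated in the same way. ∎

### A.3 Proof of Theorem 3.1

**Scales.** From $\rho_1\le1/2$ and $\rho_3\le\rho$ we get

$$\frac1{2+\rho}<\min(\gamma_1,\gamma_3)\le\gamma\le\gamma_2\le\frac1{2+\rho}+\frac1{3+\rho}.$$

Using also $\gamma\le\gamma_1$, and $\gamma\le\gamma_5$ in Case B, we have

$$\eta\delta\le b\le n^{-c}\delta,\qquad h\ge b^{1/2}\ge\delta,\qquad nh_*b^2\ge1.\tag{8}$$

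We next verify (4). In Case A, its last inequality follows from $\gamma\le\gamma_3$ using $w\le\delta$, or from $\gamma\le\gamma_4$ using $w\le k^{-1/\rho}$. The other inequalities are immediate.

In Case B, $s\ge h\ge h_*$, and every $k$ satisfies $k\lesssim1/h_*\le nb^2\le\delta^{-\rho}$. Moreover,

$$n^2sh_*b^{3+\rho}\ge\delta.\tag{9}$$

Indeed, this follows from $\gamma\le\gamma_6$ if $h_*=b^{\rho_3}$, and from $\gamma\le\gamma_2$ and $s\ge h$ if $h_*=h$.

In (B1), $|B|\gtrsim n_{r+1}h_*\ge s$, so (9) gives (4). In (B2), the first probe satisfies (4) because $\gamma\le\gamma_2$. The other two have $v\asymp sh$. If $s=b^\vartheta$, then $s^{3+\rho}=h^2$ and their condition reduces to (9). If $s=b/\delta$, it reduces to $nh_*sh^2\gtrsim1$, which follows from (8).

By construction, every assigned test satisfies

$$|m-\varphi-g|\le t':=\min(t,\Lambda w/2)\ \text{ on }B,\qquad|g|\le\Lambda w/2,\qquad|B|\gtrsim h.\tag{10}$$

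The function $g$ is $\beta$-Hölder with constant $2L$.

**Validity.** Condition on the first three subsamples and consider the one test assigned to $m^*$. Put

$$\bar S(B,\varphi)=E\,S(B,\varphi),\qquad\Delta(B,\varphi,g)=\bar S(B,\varphi)-\bar S(B,\varphi+g)-|B|\int g.$$

By Lemma A.3 (i), outside an event of uniformly vanishing probability, certification implies $\nu(X\in B)\le\Lambda^4|B|$ and

$$|\Delta(B,\varphi,g\pm t')|\lesssim\Lambda^{\rho+7}b|B|.$$

In (B2), this uses $\varphi=\varphi^\circ$ on $W\setminus E$, which gives

$$\Delta(W,\varphi,\cdot)=\Delta(W,\varphi^\circ,\cdot)-\Delta(W\cap E,\varphi^\circ,\cdot)+\Delta(W\cap E,\varphi,\cdot),$$

together with $|W\cap E|\,b/s\lesssim b|W|$.

Model (2) gives $\bar S(B,m^*)=0$, and $\bar S$ is nonincreasing in the surface. So (10) implies

$$\bar S(B,\varphi+g+t')\le0\le\bar S(B,\varphi+g-t').$$

Hence $|\bar S(B,\varphi)-|B|\int g|\le2t|B|$. The variance of $S(B,\varphi)$ is at most $\Lambda^4|B|/\bar n$, which is $o(t^2|B|^2)$ by (8) and (10).

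Chebyshev's inequality now shows that $m^*$ is rejected with probability $o(1)$, uniformly over (2). With Lemma A.1 (i), the error probability is at most $\alpha$ beyond a fixed sample size. Below that size the interval is trivial.

**Length.** A polynomial of degree below $D$ is determined by its averages over $D$ adjacent intervals. By Taylor's theorem and equivalence of norms, any function $e$ with bounded $\beta_j$-Hölder norm, $j\in\mathcal I$, therefore satisfies

$$\sup_{\text{cell}}|e|\lesssim b+\max_{\text{its subcells}}|\text{average of }e|.\tag{11}$$

For $j=1$ the same holds with $D$ adjacent windows in place of subcells.

Work on the events of Lemma A.1. By Bernstein's inequality and (8), w.p.a.1 every weighted sum in Step 1 equals $\langle m^*-\hat m\rangle_B+O(\Lambda^2b)$. Since $m^*\in\mathcal C$, (11) gives

$$\|\tilde\mu+\tilde m_j-\mu^*-m_j^*\|_\infty\lesssim\Lambda^2b\qquad(j\in\mathcal I).\tag{12}$$

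Every $m\in\mathcal C$ is now assigned a test, and every surface used is within $\Lambda\delta$ of $m^*$ on its set.

The number of distinct probes with a given $k$ is at most $\exp(C\Lambda k\log n)$. In Case A this follows from the sizes of the nets. In Case B, each bad cell and its rounded polynomial have polynomially many possible values; in (B1) we also use $n_r\le\Lambda n_{r+1}\lesssim\Lambda k$. By Lemma A.3 (ii), all probes are certified w.p.a.1.

We claim that, w.p.a.1 and simultaneously for all tests,

$$S(B,\varphi)=\int_B(m^*-\varphi)+O(\Lambda^3b|B|).\tag{13}$$

The mean satisfies this by Assumption 2 (ii), Lemma A.1 and (8). For the fluctuation, fix $v=|B|$. There are at most $\exp(Cnvb^2\log n)$ sets of this volume. The surfaces used with any one of them satisfy

$$\lambda\mathcal H(\lambda)\lesssim\Lambda^2nvb^2\qquad(b\le\lambda\le2\Lambda\delta).\tag{14}$$

In Case B this holds because $\mathcal H\lesssim h_*^{-1}\log n\le nb^2\log n$ and $\delta\le h\lesssim v$. In Case A, $\mathcal H(\lambda)\lesssim\log n+\min(k,\lambda^{-\rho})$, so $\lambda\mathcal H(\lambda)\lesssim\Lambda^2kw$. By (4),

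$$(nvb^2)^2\gtrsim kwb^{1-\rho}\ge kw\cdot w^{1-\rho}\ge(kw)^2,$$

which proves (14).

Apply Lemma A.2 with $\lambda_0=b$ and $y=\Lambda nvb^2$, and apply Bernstein's inequality to $S(B,m^*)$ with the same $y$. A union bound over the sets proves (13).

By (10), (12) and (13), $m$ is rejected whenever $|\langle m-\tilde m\rangle_B|\ge5t$. In (B1) this always happens: by (11), the selected averages have a common sign and size at least $ct_{r+1}=ct_r\log n$.

Thus a surviving $m$ falls under Case A or (B2), and $|\langle m-\tilde m\rangle_W|<5dt_R$ for every window $W$. By (11) and (12), $\|m_1-m_1^*\|_\infty\lesssim t_R=o(\Lambda^{\rho+9}b)$. ∎

**Lemma A.3.** *Fix a probe satisfying (4), and condition on $\hat q$.*

*(i) Under any distribution, the probe is certified with probability $o(1)$, uniformly, unless $\nu(X\in B)\le\Lambda^4v$ and $|\Delta(B,\varphi,g)|\le\Lambda^{\rho+7}v\lambda$ for every $g$ that is $\beta$-Hölder with constant $2L$ and bounded by $\Lambda w$.*

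*(ii) Under a regular distribution, if $\|\hat q-q\|_\infty\lesssim\eta\log n$ and $|\varphi-m^*|\le\Lambda\delta$ on $B$, the probe is certified with probability at least $1-e^{-\Lambda^2k}$.*

**Proof.** Fix a level and drop its index from $H$, $\bar z$, $\Theta$ and $T$. There are $M\asymp H\Lambda w/\lambda_l$ bins. Put $\Theta^\circ=(nv\lambda)^2/H$. From (4), $\rho\ge1$ and $\eta w\le\lambda$, we obtain

$$k\lesssim\Theta^\circ,\qquad k\lesssim\Lambda^\rho H,\qquad\bar z\sqrt{kM}\lesssim\Lambda^{1/2}\Theta^\circ,\qquad M(\Lambda\eta\bar z)^2\lesssim\Lambda^4\Theta^\circ.$$

Consequently,

$$k+k\bar z+\bar z\sqrt{kM}+(M+k)(\Lambda\eta\bar z)^2\le\Theta.\tag{15}$$

Let $z_A=EZ_A$ and $\epsilon_A=z_A-\bar z$. The clipping level $a=\Lambda\sqrt{\Theta/k}$ satisfies $a\ge\Lambda\max(1,\sqrt{\bar z})$. Also, (4) implies $nv\gtrsim k$. The assertions about the total count in $B$ therefore follow from Poisson tail bounds.

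**Proof of (i).** Call a bin *light* if $|\epsilon_A|\le a/2$, and *heavy* otherwise. Except with superpolynomially small probability, both counts in every bin are within $\max(a,|\epsilon_A|)/8$ of their mean. Then no light bin is clipped, and every heavy bin contributes at least $a|\epsilon_A|/4$ to $T$.

The unclipped sum over light bins has mean $Q=\sum_{\text{light}}\epsilon_A^2$. By (15), its variance is

$$\sum_{\text{light}}(z_A^2+2z_A\epsilon_A^2)\lesssim\Theta^2+\Lambda\Theta Q.$$

It therefore exceeds $Q/2-\Lambda^2\Theta$ with probability $1-O(1/\Lambda)$. Outside these exceptional events, certification implies $Q+a\sum_{\text{heavy}}|\epsilon_A|\lesssim\Lambda^5\Theta$. By Cauchy–Schwarz, any collection of $O(H)$ bins then satisfies

$$\sum|\epsilon_A|\lesssim\sqrt{H\Lambda^5\Theta}+\Lambda^4\sqrt{k\Theta}\lesssim\Lambda^{\rho+13/2}nv\lambda.\tag{16}$$

There are only $O(\log n)$ levels, so this holds at all levels outside an event of probability $o(1)$.

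Given $g$, let $g_l$ be the largest function below $g$ that is constant on the level-$l$ intervals and takes values in $\lambda_l\mathbb Z$. Let $g^+$ be the smallest such function above $g$ at level zero. Then $|g-g_l|\lesssim\lambda_l$ and $|g-g^+|\lesssim\lambda$.

The region between $g_{l+1}$ and $g_l$ is a union of $O(H_l)$ bins of level $l$. The same is true at the top level between $0$ and $g_{\bar l}$, and at level zero between $g_0$ and $g^+$. Summing (16) over the levels and dividing by $\bar n$ bounds $|\Delta|$ at $g_0$ and at $g^+$ by $o(\Lambda^{\rho+7}v\lambda)$. Monotonicity extends the bound to $g$ at an additional cost $O(v\lambda)$.

**Proof of (ii).** Throughout the bins, $\nu$ has Lebesgue density $1+O(\eta\log n)$. Thus $|\epsilon_A|\le\Lambda\eta\bar z$. By (15), $\sum\epsilon_A^2\le\Theta$ and $\max|\epsilon_A|\le\sqrt{\Theta/k}$.

The variables $c_A=\operatorname{clip}(Z_A-\bar z)$ are independent, are bounded by $a$, and have variance at most $z_A\le2\bar z$. Their means differ from $\epsilon_A$ by a superpolynomially small amount. Put $y=\Lambda^3k$. Bernstein's inequality and (15) give, outside probability $2e^{-y}$,

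$$\sum c_A^2\lesssim M\bar z+\Theta+a^2y\lesssim M\bar z+\Lambda^5\Theta,$$

$$\sum\epsilon_Ac_A\lesssim\Theta+\sqrt{y\bar z\Theta}+ya\sqrt{\Theta/k}\lesssim\Lambda^4\Theta.$$

Conditionally on the first sample, outside probability $e^{-y}$,

$$\sum c_A(Z_A'-z_A)\lesssim\Big(y\bar z\sum c_A^2\Big)^{1/2}+ay\lesssim\Lambda^4\Theta.$$

Adding the last two bounds gives $T\lesssim\Lambda^4\Theta$. A union bound over the levels completes the proof. ∎

### A.4 Proof of Theorem 4.1

Fix a small $\varepsilon>0$, and put $\sigma=n^{-\varepsilon}$. Let $\Gamma\ge0$ be smooth, supported on $[-1,1]$, and at least one on $[-1/2,1/2]$. Define

$$u(x^1)=\sigma^5b\,\Gamma((x^1-x_0)/h).$$

We construct two mixtures of i.i.d. samples whose total variation distance tends to zero. The first is over $\mathcal G$ and has $m_1=0$. The second is over distributions satisfying (2) and has $m_1=u-\int u$.

Under the first mixture, a valid interval then contains both $0$ and $u(x_0)-\int u\ge\sigma^5b/2$ with probability at least $1-2\alpha-o(1)$. Since $\varepsilon$ is arbitrary, this proves the theorem. In all the constructions, the small integrals of the components are absorbed into $\mu$.

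If $\gamma=\gamma_1$, take the Gaussian models with $m=0$ and $m=u$. Their Kullback–Leibler divergence is $O(\sigma^{10}nhb^2)=o(1)$. Assume henceforth that $\gamma<\gamma_1$. Then $\rho=\rho_2>1$, since $\rho=1$ gives $\gamma_2>\gamma_1=\gamma_4$.

**Parameters.** Distinguish three settings.

(a) If $\gamma=\gamma_2$, take $s=k=1$ and $w=\delta$.

(b) If $\gamma_5\le\gamma<\gamma_2$, take $s=1$, $k=b^{-\rho_3}$ and $w=\min(\delta,k^{-1/\rho})$.

(c) If $\gamma<\min(\gamma_2,\gamma_5)$, take $s=b^\vartheta$, $k=sb^{-\rho_3}$ and $w=\delta$.

In (b) and (c), $d\ge3$ and $\gamma=\max\{\gamma_3,\gamma_4,\min(\gamma_5,\gamma_6)\}$. In all three settings,

$$b/s\le w\le\delta,\qquad1\le k\le w^{-\rho},\qquad(nsh)^2(b/s)^{3+\rho}\le kw.\tag{17}$$

In (a) this is immediate, and in (b) it follows from $\gamma\ge\max(\gamma_3,\gamma_4)$.

In (c) we have $\gamma\ge\gamma_6$, which is equivalent to

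$$(ns)^2b^{3+\rho}\le kw.\tag{18}$$

This is also the last inequality of (17), because $s^{3+\rho}=h^2$. Next, $\gamma_6<\gamma_2$ gives $\rho_3>2\rho_1-\vartheta\ge\vartheta$, so $k\ge1$. Also $\gamma<\gamma_5$ gives $k\le nb^2\le\delta^{-\rho}$. Finally, $b/s\le\delta$ follows from $\gamma_6(1-\vartheta)\ge1/(2+\rho)$, which is equivalent to the true inequality $2+\rho-\rho_3\ge4\rho_1$.

**The first mixture.** Let $J_0$ and $J_{\max}$ be the smallest powers of two that are at least $w^{-\rho}$ and $n^{5\rho}$. With independent standard normal coefficients $\theta$, put

$$G(x)=\sum_{J_0\le J\le J_{\max}}\sigma J^{-\beta}\sum_l\theta_{Jl}\Gamma(Jx-l),\tag{19}$$

where $J$ runs over powers of two and $l$ over the bumps meeting $[0,1]$. In (b), also put

$$G_3(x)=\sigma^3b\sum_l\theta_l\Gamma(\lceil k\rceil x-l);$$

otherwise let $G_3=0$. Set $m_\theta(x)=G(x^2)+G_3(x^3)$.

Call $\theta$ *good* if all its coordinates are at most $\frac12\log n$ in absolute value. This event has probability tending to one. On it the Hölder norms of $G$ and $G_3$ are $O(\sigma\log n)$. The first mixture draws a good $\theta$ and uses the member of $\mathcal G$ with quantile function $m_\theta$.

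**The second mixture.** Keep $X$ uniform, and give $Y-m_\theta(X)$ the conditional distribution function

$$\Phi(y+z_\tau)+D_x(y).$$

Here $D_x$ may depend on an additional random function $\zeta(x^3)$ that is independent of $\theta$. It will be smooth, supported in $[-1/4,1/4]$, and satisfy $D_x'\ge-C\sigma$, so this is a distribution function. We arrange that

$$D_x(\zeta+u)=-\epsilon_x,\qquad\epsilon_x:=\Phi(\zeta+u+z_\tau)-\tau.\tag{20}$$

Then (2) holds with $m=m_\theta+\zeta+u$.

Fix an integer $M\ge10/\varepsilon$. Choose a smooth $\chi$, supported on $[-3,3]$ and equal to one on $[-1,1]$, whose moments of order below $M$ vanish. In (a) and (b), take

$$\zeta=0,\qquad D_x(y)=-\epsilon_x\,\chi\big(y/(\sigma^4b)\big).$$

In (c), put $a=\sigma^4b$ and

$$\zeta(x)=a\sum_l\zeta_l\,\Gamma(\lceil b^{-\rho_3}\rceil x-l).$$

Group the indices into consecutive blocks of size $\lceil1/s\rceil$. Independently in each block, choose one index uniformly and give it a random sign, and set the other $\zeta_l$ to zero. Then $\zeta$ has $\beta_3$-Hölder norm $O(\sigma^4)$. For each $x$, the variable $\zeta(x)$ is symmetric, is $O(a)$, and satisfies

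$$\Pr\{\zeta\ne0\}\asymp\Pr\{\zeta\ge a\}\asymp s.$$

Let $\Sigma$ be a smooth, odd, nondecreasing function that equals $\operatorname{sign}(y)$ for $|y|\ge a/2$ and has slope $O(1/a)$. For fixed $x$, let $\bar\epsilon=E\epsilon_x$, the expectation being over $\zeta$. By symmetry, $|\bar\epsilon|\lesssim u+sa^2$ and $E\Sigma(\zeta+u)=O(\sigma)$.

Choose $\iota\in\{-1,1\}$ with $\iota\bar\epsilon\le0$, and define

$$A_2=\frac{|\bar\epsilon|}{1-\iota E\Sigma(\zeta+u)}\Big(\frac{I\{\iota\zeta\ge a\}}{\Pr\{\iota\zeta\ge a\}}-1\Big),\qquad A_1=-\epsilon_x-A_2\Sigma(\zeta+u).$$

On $\{\iota\zeta\ge a\}$ we have $\Sigma(\zeta+u)=\iota$. It follows that $EA_1=EA_2=0$.

Put $\bar\lambda=b/s$ if $|x^1-x_0|\le h$, and $\bar\lambda=b$ otherwise. In both regions,

$$|A_1|+|A_2|\lesssim\sigma^4\bar\lambda\,(I\{\zeta\ne0\}+s),\qquad A_2\ge-C\sigma a.\tag{21}$$

With $\lambda=\sigma^2\bar\lambda$, let $\chi_1(y)=\chi(y/\lambda)$. Let $\chi_2$ be $\Sigma\chi_1$ plus a smooth correction, supported on $[2\lambda,3\lambda]$, that cancels its moments of order below $M$. By scaling, the correction can be chosen with size $O(1)$ and slope $O(1/\lambda)$. Take

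$$D_x=A_1\chi_1+A_2\chi_2.$$

Then (20) holds. The only steep part of $D_x$ comes from the increasing function $\Sigma$, so (21) gives $D'_x\ge-C\sigma$. Also $\|\chi_1'\|_1+\|\chi_2'\|_1\lesssim1$.

**Reduction to a second moment.** Write $\theta=\theta^\circ+\theta^\bullet$, with independent $N(0,I/2)$ summands, and write $(m_\theta(X_i))_{i\le n}=\mathbf Z\theta$.

In the part of $\mathbf Z$ at level $J$, each row has at most two nonzero entries. With probability tending to one, each column has $O(n/J+\log n)$ of them. Since $nw^{2+\rho}\le1$, and $nb^{2+\rho_3}\le1$ in (b), summing over the levels gives

$$\|\mathbf Z\|_{op}\le\sigma_0:=1/\log n$$

with probability tending to one. On this event, generate

$$O=2\mathbf Z\theta^\circ+N(0,\sigma_0^2I-\mathbf Z\mathbf Z').$$

The vector $\theta^\circ-\theta^\bullet$ is standard normal and independent of $\theta$. Hence, given $\theta$ and the covariates, the $O_i$ are independent $N(m_\theta(X_i),\sigma_0^2)$. In particular, $\max_i|O_i|\le1$ with probability tending to one.

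For $|o|\le1$, the $N(o-z_\tau,1-\sigma_0^2)$ density exceeds a constant $\pi_0\in(0,1)$ on $[-1/2,1/2]$. Write it as a mixture of the uniform law on this interval, with weight $\pi_0$, and a residual law. Given auxiliary variables $V_i$, set $Y_i=V_i$ with probability $\pi_0$. Otherwise draw $Y_i$ from the residual law at $O_i$.

Independent uniform $V_i$ yield the first mixture, up to $o(1)$ in total variation. Conditionally independent $V_i$ with densities

$$1+\pi_0^{-1}D'_{X_i}(y-m_\theta(X_i)),\qquad|y|\le1/2,$$

yield the second; here we take $V_i$ uniform when $\theta$ is not good. The map from $(\theta^\circ,X,V)$ to $(X,Y)$ is the same in both cases. It therefore suffices to compare the two laws of $(\theta^\circ,X,V)$.

The part of their likelihood ratio coming from good $\theta$ has mean $1-o(1)$. We show that its second moment is at most $1+o(1)$, which implies convergence to one in $L^1$.

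Take two copies $(\theta,\zeta)$ and $(\theta',\zeta')$ that are conditionally independent given $\theta^\circ$. Let $\tilde D$ be the perturbation built from $\zeta'$. By $1+x\le e^x$, the second moment is at most $E[I_{\rm good}\,e^\Psi]$, where

$$\Psi=\frac n{\pi_0^2}\iint D_x'(y-m_\theta(x))\,\tilde D_x'(y-m_{\theta'}(x))\,dy\,dx.$$

This depends on $\theta,\theta'$ only through $\theta-\theta'$, which is standard normal and independent of $(\zeta,\zeta')$. From here on, $G$ and $G_3$ are built from this difference. When both copies are good, its coordinates are at most $\log n$ in absolute value.

**Settings (a) and (b).** Let $\mathcal K$ be the autocorrelation of the derivative of $\chi(\cdot/a)$, where $a=\sigma^4b$. Then $\|\mathcal K\|_1\lesssim1$, $\|\mathcal K\|_\infty\lesssim1/a$, and its moments of order below $M$ vanish. We have $\Psi=\int F(G(x))dx$, where

$$F(y)=r_0\int\mathcal K(y+G_3(x'))dx',\qquad0\le r_0\lesssim\sigma^{10}nhb^2.$$

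On the good event, $F$ is supported in $[-\sigma^2b,\sigma^2b]$. Put $\xi(y)=a\int\mathcal K(y+G_3(x'))dx'$, and let $\bar\xi$ be the average of $|\xi|$ over that interval. Then $\|F\|_1\lesssim\sigma^8nhb^2\bar\xi$.

Apply Lemma A.4 conditionally on $G_3$, with $\bar\lambda=b$. By (17), its exponent satisfies $V\lesssim\sigma^{13}k\bar\xi^2$. Since $\bar\xi\lesssim1$ and $k\le w^{-\rho}$, the lemma applies. In (a), $k=1$ and the proof is complete.

In (b), $\xi(y)$ is a sum of $O(k)$ terms, each of size $O(1/k)$, with a bounded range of dependence. Its mean is $O(\sigma^M)$, because $G_3(x')$ is normal with standard deviation at least $a/\sigma$ and $\mathcal K$ has vanishing moments. Hoeffding's bound gives $E\exp\{C\sigma^{13}k\xi(y)^2\}\le1+o(1)$, uniformly in $y$. Jensen's inequality transfers this to $\bar\xi$.

**Setting (c).** Split $\Psi$ according to the two regions of $x^1$ and the four pairs $(\chi_i,\chi_j)$. Each of the eight terms has the form $r\int\mathcal K(G(x))dx$. Here $\mathcal K$ is the cross-correlation of $\chi_i'$ and $\chi_j'$, so $\|\mathcal K\|_1\lesssim1$, and

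$$r=\frac n{\pi_0^2}\iint_{\rm region}A_i\tilde A_j\,dx^1dx^3.$$

Let $v=h$ for the inner region and $v=1$ for the outer one. The range of $x^3$ splits into $O(k)$ blocks of length $O(1/k)$. In each block, $\zeta$ and $\zeta'$ are nonzero on a set of measure $O(s/k)$. By (21),

$$r=\sigma^8nvs\bar\lambda^2\,\xi,$$

where $\xi$ is a sum of $O(k)$ terms, each of size $O(1/k)$, with a bounded range of dependence. These terms have mean zero, since $EA_i=0$ and the two copies are independent.

Apply Lemma A.4 conditionally on $(\zeta,\zeta')$ to eight times each term. By (17) in the inner region and (18) in the outer one,

$$V\lesssim\sigma^{13}\,\frac{(nvs)^2\bar\lambda^{3+\rho}}w\,\xi^2\le\sigma^{13}k\xi^2.$$

Hoeffding's bound gives $Ee^V\to1$. Hölder's inequality combines the eight terms.

In all three settings the kernels are Lipschitz with constant $O(n/a^2)\le n^4$, as the lemma requires. This completes the proof. ∎

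**Lemma A.4.** *Let $G$ be given by (19), with $\beta=1/\rho<1$, and let $b\le\bar\lambda\le w$. Suppose that $F$ is supported in $[-C\sigma^2\bar\lambda,C\sigma^2\bar\lambda]$, is $n^4$-Lipschitz, and has vanishing moments of order below $M$. If*

$$V:=\sigma^{-3}\|F\|_1^2\,\bar\lambda^{\rho-1}/w\le w^{-\rho},$$

*then, uniformly in $F$,*

$$E\Big[I\{\|\theta\|_\infty\le\log n\}\exp\int_0^1F(G(x))dx\Big]\le\{1+o(1)\}e^V.$$

**Proof.** Put $a_J=\sigma J^{-\beta}$. Let $G_J$ be the sum of the levels up to $J$, with $G_{J_0/2}=0$. Let $Q_J$ be the conditional expectation of $\int F(G)$ given these levels. For $J<J_{\max}$, the variable $G(x)-G_J(x)$ is normal with standard deviation of order $a_J$, uniformly in $x$. Denote its density by $p_{J,x}$. Then

$$Q_J=\int F(y)\int_0^1p_{J,x}(y-G_J(x))\,dx\,dy.$$

Let $J_1\ge J_0$ be the smallest power of two that is at least $\bar\lambda^{-\rho}$. Taylor expansion of the normal density and the vanishing moments give $|Q_{J_1/2}|\lesssim\|F\|_1\sigma^M/\bar\lambda=o(1)$. On the event in the statement, the Lipschitz bound gives $Q_{J_{\max}}-Q_{J_{\max}/2}=o(1)$. It remains to control the $O(\log n)$ differences $Q_J-Q_{J/2}$ with $J_1\le J<J_{\max}$.

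Fix such a $J$ and a value $y$. Divide $[0,1]$ into $J$ equal intervals with left endpoints $x_i$. Call interval $i$ *active* if

$$|G_{J/2}(x_i)-y|\le a_J\log^2n,$$

and let $N$ be the number of active intervals.

On the event in the statement, the oscillation of $G_{J/2}$ on an interval is at most $C\log n\sum_{J'<J}a_{J'}J'/J\lesssim a_J\log n$, since $\beta<1$. Level $J$ itself also has size $O(a_J\log n)$. Thus inactive intervals contribute a superpolynomially small amount to both $Q_J$ and $Q_{J/2}$.

Let $\Delta_J(y)$ be the sum, over active intervals, of the integrals of $p_{J,x}(y-G_J(x))$, each centered conditionally on the lower levels. Given those levels, the terms have size $O(1/(Ja_J))$ and a bounded range of dependence. Hence, for real $r$,

$$Ee^{r\Delta_J(y)}\le Ee^{tN},\qquad t=Cr^2/(Ja_J)^2.\tag{22}$$

We bound $Ee^{tN}$ by local nondeterminism. Put $p_0=C(J_0/J)^\beta\log^2n$. Any interval is active with probability at most $p_0$. Conditionally on the values of $G_{J/2}$ at endpoints with indices at most $i'<i$, interval $i$ is active with probability at most

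$$p_0+p(i-i'),\qquad p(j)=Cj^{-\beta}I\{j\le J/J_0\}\log^2n.$$

To see this, take the smallest level $J'\ge\max\{J_0,2J/(i-i')\}$. If $J'<J$, one of its bumps is at least one at $x_i$ and vanishes at all those earlier endpoints. The conditional standard deviation is then at least $a_{J'}$, which gives the bound. If $J'\ge J$, the bound exceeds one.

Note that $\sum_jp(j)\lesssim Jp_0/J_0$. Suppose that $tJp_0\le cJ_0$. Then $t\le1$ and $2t\sum_jp(j)\le1/2$. Expand

$$Ee^{tN}=\sum_{\mathcal S\subset\{1,\dots,J\}}(e^t-1)^{|\mathcal S|}\Pr\{\text{all intervals in }\mathcal S\text{ are active}\},$$

and bound each probability sequentially from left to right. In the resulting product, a factor $p_0$ starts a new cluster of indices, and a factor $p(j)$ extends the current cluster.

The starting points of $l$ clusters can be chosen in at most $J^l/l!$ ways. Summing over its extensions, each cluster has weight at most $2tp_0\sum_{j\ge0}2^{-j}=4tp_0$. Therefore

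$$Ee^{tN}\le\exp(4tJp_0).\tag{23}$$

Finally, apply Jensen's inequality to $\sum_J\int F(y)\Delta_J(y)dy$, averaging uniformly over the levels and with weight $|F(y)|/\|F\|_1$ over $y$. This calls for (22) with $|r|\lesssim\|F\|_1\log n$. For such $r$ and $J\ge J_1$,

$$tJp_0\lesssim\frac{\log^4n}{\sigma^2}\cdot\frac{\|F\|_1^2J^{\beta-1}}w\lesssim\sigma V\log^4n.$$

Since $V\le w^{-\rho}\le J_0$, the condition for (23) holds, and the right side of (23) is at most $e^V$. ∎

### A.5 Proof of Corollary 4.1

By Theorems 3.1 and 4.1, it suffices to determine when $\gamma=\gamma_1$. If $\beta_2\ge1$, then $\rho=1$ and $\gamma_2>\gamma_1=\gamma_4$, so $\gamma=\gamma_1$.

Otherwise $\rho>1$ and $\gamma_4<\gamma_1$. Put $T=1+(2+\rho_1)/(2+\rho)$. Direct rearrangement gives

$$\gamma_2\ge\gamma_1\iff\rho\le T,\qquad\gamma_3\ge\gamma_1\iff\rho+\rho_3\le T,\qquad\gamma_5\ge\gamma_1\iff\rho_3\le\rho_1.$$

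If $\rho_3\le\rho_1$, then $\gamma_6\ge\gamma_2$, so $\gamma=\gamma_1$ exactly when $\rho\le T$. If $\rho_3>\rho_1$, then $\gamma=\gamma_1$ exactly when $\rho+\rho_3\le T$. This is (1). ∎
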